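\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=25truemm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{indentfirst}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\RG}{R_{\mathrm{G}}}
\newcommand{\Riid}{R_{\mathrm{iid}}}
\newcommand{\Rhet}{R_{\mathrm{het}}}
\newcommand{\Rsub}{R_{\mathrm{sub}}}

\title{A Cube-Root Law for Estimation Error Bounds\\ in Sparse and Transfer Regression with Arbitrary Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\begin{abstract}
Estimation error bounds for the Lasso, the Transfer Lasso, and the Transfer Elastic Net combine a restricted eigenvalue condition with sub-Gaussianity of the errors.
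For an arbitrary design, we identify the best bound that such an argument can give for any estimator, and we compare it with the minimax $\ell_2$ risk.
When the target differs from a source estimate in $s$ coordinates, the squared bound exceeds the minimax risk under Gaussian errors by a factor of at most $s^{1/3}$, up to logarithmic factors in the risk and in the sparsity.
The exponent $1/3$ is exact.
We construct a design on which the minimax risk grows by this factor as soon as the unknown variances of independent Gaussian errors may vary between $\sigma^2/2$ and $\sigma^2$.
\end{abstract}

\section{Introduction}

Penalized least squares is the standard tool for estimating sparse regression coefficients.
The Lasso uses an $\ell_1$ penalty \citep{tibshirani1996}, and the Elastic Net adds a squared $\ell_2$ penalty to cope with correlated predictors \citep{zou2005}.
The usual error bounds for such methods have two ingredients.
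Sub-Gaussianity confines the error vector to a convex set, and a restricted eigenvalue condition turns this into a bound on the coefficients \citep{bickel2009,ye2010}.

In transfer learning, an estimate from a related source problem is also available.
The Transfer Lasso penalizes the $\ell_1$ distance to this estimate \citep{takada2020}, and the Transfer Elastic Net penalizes the squared $\ell_2$ distance as well.
\cite{tomo2024} bounded the error of the latter under a generalized restricted eigenvalue condition.
Comparing upper bounds, that paper suggested that the $\ell_2$ terms help when strong correlations bring the restricted eigenvalue close to zero.
In that regime, however, little is known about how close any such bound comes to the smallest achievable error.

We observe
\[
y=X\beta^*+\varepsilon\in\R^n ,
\]
where $X\in\R^{n\times p}$ is fixed, $p\ge3$, and each column of $X$ has squared norm $n$.
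Nothing else is assumed about $X$.
The source estimate $\tilde\beta\in\R^p$ is treated as fixed.
The Transfer Elastic Net minimizes
\[
\frac1{2n}\|y-X\beta\|_2^2+\lambda\alpha\{\rho\|\beta\|_1+(1-\rho)\|\beta\|_2^2\}
+\lambda(1-\alpha)\{\rho\|\beta-\tilde\beta\|_1+(1-\rho)\|\beta-\tilde\beta\|_2^2\}.
\]
To describe how the target is related to the source, we take a positive integer $s$ and radii $h,r\in(0,\infty]$, and define
\[
V(s):=\{v\in\R^p:\ \|v\|_0\le s,\ \|v\|_1\le h,\ \|v\|_2\le r\},
\qquad \Theta(s):=\tilde\beta+V(s).
\]
Ordinary sparse regression is the case $\tilde\beta=0$ and $h=r=\infty$.

Minimax rates for the $\ell_2$ loss are known for well-conditioned designs \citep{raskutti2011,verzelen2012}, also with source data \citep{li2022}, and for the worst design with a given smallest singular value \citep{pathak2024}.
The last paper points out that the lower bounds available for general designs, such as that of \cite{candes2013}, come without matching upper bounds.
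The smallest sparse eigenvalue determines the risk only up to a factor of $s\log p$.
Nearly sharp results for every design exist for the prediction loss over $\ell_q$ balls \citep{zhang2013}, for linear functionals over convex sets \citep{donoho1994}, and for convex sets defined by quadratic constraints \citep{juditsky2020}.
\cite{juditsky2026} develop the polyhedral estimates of the last work for sparse signals.
Nonconvexity is a real obstacle: over sparse vectors, two-point arguments fail even for a single linear functional \citep{cai2004}.

In this study, we optimize the restricted eigenvalue condition over the norm in which residuals are measured.
Our main result is a lower bound on the Gaussian minimax risk, valid for every design, that matches the optimized bound up to the cube root of the factor $s\log p$, apart from logarithms.
We then show that the cube root cannot be removed.
As a consequence, Gaussian errors with a common variance can be polynomially easier than other sub-Gaussian errors, and we obtain the exact exponent of this advantage.
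Logarithmic differences between error classes are known for estimating the norm and the noise level in the sparse sequence model \citep{comminges2021}.
We know of no earlier polynomial difference for the regression coefficients themselves.

\section{Estimation Error Bound}

Throughout, $g$ is a standard Gaussian vector, and $c,C>0$ are universal constants that may change from line to line.
We fix $\sigma>0$ and consider three alternative conditions on the errors.
The first is the one used by \cite{tomo2024}.

\begin{assumption}[Identically distributed errors]\label{ast:iid}
The errors $\varepsilon_1,\ldots,\varepsilon_n$ are independent and identically distributed, and $\E\exp(t\varepsilon_1)\le\exp(\sigma^2t^2/2)$ for all $t\in\R$.
\end{assumption}

\begin{assumption}[Gaussian errors with unequal variances]\label{ast:het}
The errors are independent, and $\varepsilon_i\sim\mathcal N(0,\sigma_i^2)$ with unknown $\sigma_i^2\in[\sigma^2/2,\sigma^2]$.
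\end{assumption}

\begin{assumption}[Jointly sub-Gaussian errors]\label{ast:sub}
We have $\E\exp(u^\top\varepsilon)\le\exp(\sigma^2\|u\|_2^2/2)$ for all $u\in\R^n$.
\end{assumption}

The minimax risk over a class of error distributions is
\[
\inf_{\hat\beta}\ \sup_{\beta^*\in\Theta(s)}\ \sup_{P_\varepsilon}\ \E\|\hat\beta-\beta^*\|_2^2 .
\]
We denote it by $\Riid(s)$, $\Rhet(s)$, and $\Rsub(s)$ under Assumptions \ref{ast:iid}, \ref{ast:het}, and \ref{ast:sub}, and by $\RG(s)$ when $\varepsilon\sim\mathcal N(0,\sigma^2I)$.
Both $\Riid(s)$ and $\Rhet(s)$ lie between $\RG(s)$ and $\Rsub(s)$.

A restricted eigenvalue condition says that a structured vector $v$ is small whenever $Xv$ is no larger than the noise.
The comparison is usually made in the Euclidean norm or in the seminorm $\|X^\top\cdot\|_\infty$.
We allow all seminorms and define
\[
U(s):=\inf_{N}\ \sup\{\|v\|_2:\ v\in V(s),\ N(Xv)\le\sigma\},
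\]
where $N$ ranges over the seminorms on $\R^n$ with $\E N(g)\le1$.
Each supremum is a modulus of continuity in the sense of \cite{donoho1994}.
Optimizing over $N$ corresponds to choosing the contrasts of a polyhedral estimate \citep{juditsky2020}.

\begin{theorem}\label{thm:main}
Let
\[
D:=1+\min\Bigl\{s\log p,\ \frac{h\sqrt{n\log p}}{\sigma}\Bigr\},
\qquad L:=4\lceil\log p\rceil^2 .
\]
For every design $X$ and all $\tilde\beta$, $s$, $h$, and $r$, we have
\begin{equation}\label{eq:gauss}
\RG(Ls)\ \ge\ \frac{c\,U(s)^2}{D^{1/3}(\log p)^8}
\end{equation}
and
\begin{equation}\label{eq:sub}
c\,U(s)^2\ \le\ \Rsub(s)\ \le\ C\,U(2s)^2 .
\end{equation}
The upper bound is attained by approximately minimizing $N(y-X\beta)$ over $\beta\in\Theta(s)$ for a suitable $N$.
\end{theorem}

Applying (\ref{eq:gauss}) at sparsity $2s$ gives a comparison of the error classes.

\begin{corollary}\label{cor:compare}
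For every design, $\Rsub(s)\le C\,D^{1/3}(\log p)^8\,\RG(2Ls)$.
\end{corollary}

\begin{remark}
The quantity $\sigma^2D/n$ is the usual bound on the prediction error over $\Theta(s)$.
A source estimate that is accurate in the $\ell_1$ norm reduces $D$, and so it narrows the gap between the two sides.
\end{remark}

Inequality (\ref{eq:sub}) follows from duality and a standard comparison theorem, because under Assumption \ref{ast:sub} the errors can imitate a random signal.
Gaussian errors cannot do so, and (\ref{eq:gauss}) is the main part of the theorem.
Its proof has two steps.
First, we split a random signal into components that satisfy a Poincar\'e inequality after Gaussian smoothing, while the means of the components remain hard to detect.
Second, we show that a weighted sum of $L$ draws from one component can replace the mean of that component in a two-point argument.
The sum is sparse, although the mean need not be.

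The first step is in the spirit of the measure decompositions of \cite{eldan2020} and \cite{elalaoui2022}, and it uses the link between convex envelopes and maximal correlation in \cite{anantharam2013}.
The second is a form of moment matching \citep{lepski1999} that needs no product structure.
It relies on the Stein kernels of \cite{courtade2019} and \cite{fathi2021}.

The next proposition states in what sense $U(s)$ is the best bound of the restricted eigenvalue type.

\begin{proposition}\label{prop:best}
Let $\mathcal K\subset\R^n$ be closed, convex, and symmetric, with $P(\sigma g\in\mathcal K)\ge3/4$.
Suppose that an estimator satisfies $\|\hat\beta-\beta^*\|_2\le B$ whenever $\beta^*\in\Theta(s)$ and $\varepsilon\in\mathcal K$.
Then $B\ge c\,U(s)$.
\end{proposition}

The arguments of \cite{bickel2009}, \cite{takada2020}, and \cite{tomo2024} have this form, with $\mathcal K$ a sublevel set of $\|X^\top\varepsilon\|_\infty$.
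We next relate $U(s)$ to the $\ell_2$ radius and to the sparse eigenvalue
\[
\phi(s):=\min\{\|Xv\|_2^2/n:\ \|v\|_0\le s,\ \|v\|_2=1\}.
\]

\begin{proposition}\label{prop:compare}
\begin{itemize}
\item[i.] Let $U_\infty(s)$ be the value of $U(s)$ for the same $h$ and $r=\infty$. Then $U(s)=\min\{r,U_\infty(s)\}$.
\item[ii.] If $h=r=\infty$, then $c\sigma^2/\{n\phi(s)\}\le U(s)^2\le C\sigma^2s\log p/\{n\phi(s)\}$.
\end{itemize}
\end{proposition}

By part i, closeness to the source in the $\ell_2$ norm does not interact with the correlations in the optimal bound.
On every design, that bound is the smaller of the error of $\tilde\beta$ itself and the bound that ignores $r$.

Part ii recovers the classical gap, which no function of $\phi(s)$ can close.
An orthogonal design has risk of order $\sigma^2s\log(ep/s)/n$ and $\phi(s)=1$.
If one pair of its columns is given the correlation $1-\phi$ with $\phi\le1/p$, then $\phi(s)=\phi$ for $s\ge2$, and least squares has risk at most $C\sigma^2/(n\phi)$.

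\section{Effect of Unequal Variances}

The factor $D^{1/3}$ might look like a defect of the proof, since Gaussian errors are commonly regarded as the hardest sub-Gaussian errors.
The following theorem shows that the factor is necessary.

\begin{theorem}\label{thm:sharp}
Let $d$ be a sufficiently large integer, let $s=9d^3$, and let $L'$ be an integer with $1\le L'\le d^{1/4}$.
There is a design with $p\le n\le s^3$ such that, for all sufficiently large $h$ and $r$, including $h=r=\infty$, the risk $\Riid(L's)$ is finite and
\[
\Rhet(s)\ \ge\ \frac{c\,s^{1/3}}{(L')^4(\log s)^3}\ \Riid(L's).
\]
\end{theorem}

With $L'=1$, the theorem compares two error classes on the same parameter set.
If the variances in Assumption \ref{ast:het} were known, one could equalize them by adding noise, and the risk would be at most $\RG(s)$.
Not knowing them costs a polynomial factor, although they differ by a factor of at most two.

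With $L'=2$, inequality (\ref{eq:sub}) gives $U(2s)^2\ge c\,s^{1/3}(\log s)^{-3}\Riid(2s)$.
By Proposition \ref{prop:best}, every bound of the restricted eigenvalue type is then polynomially suboptimal under Assumption \ref{ast:iid}, whatever the estimator and its tuning.

With $L'=8\lceil3\log s\rceil^2\ge2L$, we see that the exponent $1/3$ cannot be lowered in Theorem \ref{thm:main} or in Corollary \ref{cor:compare}.

The construction works as follows.
One coefficient is tied to the sum of many coefficients $t_j$.
If $2d$ of them equal one and their positions are unknown, then direct observations of the $t_j$ leave a squared error of order $d^2$.
Each $t_j$ also shifts the mean of its own block of about $d^2$ responses.
Sparse nuisance coefficients can cancel this shift, but they visibly raise the sample variance of the block unless $|t_j|$ is at most about $d^{-1/2}$.
With a common variance, this reveals the positions, and the squared error drops to about $d$.
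With unequal variances, it reveals nothing.
Each active block uses about $d^2$ coefficients, so the gain $d$ is of order $s^{1/3}$.

\begin{remark}
Our results locate the Gaussian minimax risk of each design within a range whose exponent is optimal, but they do not give its position within that range.
We do not know whether the factor $L$ in the sparsity is necessary in (\ref{eq:gauss}).
We make no claim of computational efficiency, and the design in Theorem \ref{thm:sharp} is very ill-conditioned.
\end{remark}

\renewcommand{\thesection}{Appendix \Alph{section}}
\setcounter{section}{0}
\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Subtracting $X\tilde\beta$ from $y$, we assume $\tilde\beta=0$.
We write $A=X/\sigma$.
We use three known facts.
\begin{itemize}
\item[(F1)] If $\mathcal K$ is closed, convex, and symmetric with $P(g\in\mathcal K)\ge3/4$, then its gauge $N_{\mathcal K}$ is a seminorm with $\E N_{\mathcal K}(g)\le C_1$, for a universal $C_1\ge1$ \citep[Section 3.1]{ledoux1991}.
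\item[(F2)] Under Assumption \ref{ast:sub}, every seminorm satisfies $\E N(\varepsilon)^2\le C\sigma^2\{\E N(g)\}^2$. This is the moment form of Talagrand's comparison inequality \citep[Section 8.6]{vershynin2018}.
\item[(F3)] For a bounded random vector $z$ independent of $g$, let $y_t=\sqrt t\,z+g$. Then the mutual information satisfies $I(z;y_t)\le t\,\E\|z\|_2^2/2$, and the Kullback--Leibler divergence of the law of $y_t$ from that of $g$ equals $\frac12\int_0^t\E\|\E[z\mid y_u]\|_2^2\,du$. Both follow from the I-MMSE formula of \cite{guo2005}.
\end{itemize}
For the lower bounds, we may assume $r<\infty$, so that $V(s)$ is compact.
The case $r=\infty$ follows by letting $r$ increase, using Proposition \ref{prop:compare} i and the monotonicity of the risks in $r$.

We first construct a large signal that looks like sub-Gaussian noise.

\begin{lemma}\label{lem:dual}
There is a finitely supported random vector $v\in V(s)$ such that $z=Av$ satisfies
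\[
\E\exp(u^\top z)\le\exp(\|u\|_2^2/2)\ \text{ for all }u,\qquad
\E\|z\|_2^2\le CD,\qquad \E\|v\|_2^2\ge c\,U(s)^2 .
\]
\end{lemma}
\begin{proof}
Let $\kappa$ be the maximum of $\E\|v\|_2^2$ over the laws on $V(s)$ such that $\E\Psi(Av)\le\E\Psi(g)$ for all convex Lipschitz $\Psi$.
Then
\[
\kappa=\max_\mu\ \inf_\Psi\ \Bigl[\int\{\|v\|_2^2-\Psi(Av)\}\,d\mu(v)+\E\Psi(g)\Bigr],
\]
where $\mu$ ranges over the weakly compact convex set of all laws on $V(s)$.
The bracket is affine in each argument and continuous in $\mu$, so the maximum and the infimum can be exchanged \citep{fan1953}.
Fix $\kappa'>\kappa$.
After adding a constant and symmetrizing, we obtain an even convex $\Psi$ with
\[
\E\Psi(g)\le\kappa',\qquad \Psi(Av)\ge\|v\|_2^2\quad\text{on }V(s).
\]
Since $\Psi\ge\Psi(0)\ge0$, the set $\mathcal K=\{\Psi\le4\kappa'\}$ has Gaussian measure at least $3/4$.
By (F1), $N=N_{\mathcal K}/C_1$ satisfies $\E N(g)\le1$.
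If $v\in V(s)$ and $N(Av)\le1$, then $v/C_1\in V(s)$ and $Av/C_1\in\mathcal K$, so $\|v\|_2^2\le4C_1^2\kappa'$.
Hence $U(s)^2\le4C_1^2\kappa$.

Let $v_0$ attain $\kappa$.
Monotone approximation by convex Lipschitz functions gives $\E\exp(u^\top Av_0)\le\exp(\|u\|_2^2/2)$.
Partition $V(s)$ into finitely many cells whose images under $A$ have diameter at most one.
In the closure of each cell, fix a point of largest norm, and let $v_1$ be the point assigned to the cell of $v_0$.
Put $v=\zeta v_1/2$, where $\zeta$ is an independent random sign.
Then $\E\|v\|_2^2\ge\kappa/4$, and convexity gives
\[
\E e^{u^\top Av}\le\tfrac12\E e^{\zeta u^\top Av_0}+\tfrac12\E e^{\zeta u^\top A(v_1-v_0)}\le e^{\|u\|_2^2/2}.
\]

The vector $z$ lies in a union of at most $p^s$ subspaces of dimension at most $s$.
Thus $\|z\|_2\le2\max_uu^\top z$ for a fixed set of at most $(5p)^s$ unit vectors $u$, and the sub-Gaussian maximal inequality gives $\E\|z\|_2^2\le Cs\log p$.
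Also, $\|z\|_2^2=v^\top A^\top z\le h\|A^\top z\|_\infty$, and the columns of $A$ have norm $\sqrt n/\sigma$.
Hence $\E\|z\|_2^2\le Ch\sqrt{n\log p}/\sigma$.
\end{proof}

We call a finitely supported law $\nu$ on $V(s)$ \emph{$t$-mixing} if, for $v\sim\nu$ and $y_t=\sqrt t\,Av+g$,
\begin{equation}\label{eq:mixing}
\Var\,\E[f(v)\mid y_t]\le\tfrac12\Var f(v)\quad\text{for all real functions }f .
\end{equation}
A $t$-mixing law is $t'$-mixing for $t'\le t$, because $y_{t'}$ can be generated from $y_t$.

\begin{lemma}[Decomposition]\label{lem:decomp}
Let $v$ and $z$ be as in Lemma \ref{lem:dual}, and let $0<t\le1/4$.
There is a finitely valued random variable $W$ such that every conditional law of $v$ given $W$ is $t$-mixing and
\[
\E\|\E[z\mid W]\|_2^2\le2t^2\,\E\|z\|_2^2 .
\]
\end{lemma}
\begin{proof}
Let $\mu$ be the law of $v$, and let $P_\nu$ be the law of $y_t$ when $v\sim\nu$.
On the simplex of laws supported within the support of $\mu$, define the continuous function
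\[
\Gamma(\nu)=\KL(P_\nu\|P_\mu)-\tfrac12\KL(\nu\|\mu).
\]
The convex hull of its graph is compact.
Hence some finite mixture $\mu=\sum_w\pi_w\nu_w$ with $\pi_w>0$ maximizes $\sum_w\pi_w\Gamma(\nu_w)$.
Let $W$ be the label of the component, with $g$ independent of $(W,v)$.
The maximum equals $I(W;y_t)-I(W;v)/2$ and is at least $\Gamma(\mu)=0$.
Therefore,
\begin{equation}\label{eq:bottleneck}
I(W;v)\le2I(W;y_t).
\end{equation}

Fix a component $\nu$ and a function $f$ with $\E_\nu f=0$.
For small $\delta$, we can split $\nu$ equally into $\nu_\pm=(1\pm\delta f)\nu$.
The density of $P_{\nu_\pm}$ with respect to $P_\nu$ is $1\pm\delta\,\E_\nu[f\mid y_t]$.
By maximality,
\begin{align*}
0&\ge\tfrac12\{\Gamma(\nu_+)+\Gamma(\nu_-)\}-\Gamma(\nu)
=\tfrac12\sum_\pm\bigl\{\KL(P_{\nu_\pm}\|P_\nu)-\tfrac12\KL(\nu_\pm\|\nu)\bigr\}\\
&=\tfrac{\delta^2}2\bigl\{\Var_\nu\,\E_\nu[f\mid y_t]-\tfrac12\Var_\nu f\bigr\}+O(\delta^3).
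\end{align*}
Thus $\nu$ is $t$-mixing.

For any law $\nu$ and any $u$, the variational formula for the divergence and the sub-Gaussianity of $z$ give $u^\top\E_\nu z\le\KL(\nu\|\mu)+\|u\|_2^2/2$.
Hence $\|\E_\nu z\|_2^2\le2\KL(\nu\|\mu)$, and for every random element $Y$,
\begin{equation}\label{eq:transport}
\E\|\E[z\mid Y]\|_2^2\le2I(v;Y).
\end{equation}
The information $I(W;y_t)$ is at most the average divergence of $P_{\nu_W}$ from the law of $g$.
We apply (F3) conditionally on $W$, then (\ref{eq:transport}) and the chain rule, to obtain
\begin{align*}
I(W;y_t)&\le\frac12\int_0^t\E\|\E[z\mid W,y_u]\|_2^2\,du\\
&\le\int_0^t\Bigl\{I(W;v)+\frac u2\E\|z\|_2^2\Bigr\}\,du
=tI(W;v)+\frac{t^2}4\E\|z\|_2^2 .
\end{align*}
Together with (\ref{eq:bottleneck}) and $t\le1/4$, this yields $I(W;v)\le t^2\E\|z\|_2^2$.
Inequality (\ref{eq:transport}) with $Y=W$ now gives the claim.
\end{proof}

The next lemma provides weights whose sum moves while their power sums of orders $2,\ldots,k$ stay fixed.

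\begin{lemma}\label{lem:path}
Let $k\ge2$, $L=4k^2$, and $\xi_*=1/(4L^2)$.
There is a continuously differentiable path $a:[0,\xi_*]\to[-1/L,1/L]^L$ with $\|\dot a\|_2\le2$ such that
\begin{equation}\label{eq:path}
\sum_{i=1}^L\dot a_i=1,\qquad \sum_{i=1}^L\dot a_i\,a_i^j=0\quad(j=1,\ldots,k-1).
\end{equation}
\end{lemma}
\begin{proof}
Divide $[-1/L,1/L]$ into $L$ open intervals of length $2/L^2$, and let $a_i$ be any point of the $i$th interval.
Let $Q$ be a polynomial of degree less than $k$, with supremum norm $\|Q\|$ on $[-1/L,1/L]$.
Markov's inequality for polynomials gives $\|Q'\|\le k^2L\|Q\|$.
Hence $\|Q\|\le\max_i|Q(a_i)|+\|Q\|/2$, and so $|Q(0)|\le2\max_i|Q(a_i)|$.
By the Hahn--Banach theorem, some $b\in\R^L$ with $\|b\|_1\le2$ satisfies $\sum_ib_iQ(a_i)=Q(0)$ for all such $Q$.

Let $b(a)$ be the solution of these linear equations with the smallest Euclidean norm.
Then $\|b(a)\|_2\le2$, and $b(a)$ is smooth in $a$ because the Vandermonde matrix has full rank.
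We solve $\dot a=b(a)$, starting from the midpoints of the intervals.
Up to time $\xi_*$, each coordinate moves by at most $1/(2L^2)$, so it stays inside its interval.
\end{proof}

\begin{lemma}[Two-point bound through the mean]\label{lem:mean}
Let $\nu$ be $t$-mixing with $t\le1$, and let $\bar v$ be its mean.
Then
\[
\E_\nu\|v\|_2^2\le CL^4\bigl(t^{-1}+\|A\bar v\|_2^2\bigr)\RG(Ls).
\]
\end{lemma}
\begin{proof}
The projection of $y$ onto the column space of $X$ is sufficient.
We therefore assume that the observation is $A\beta^*+g$ in a space of dimension at most $p$.
Put
\[
\tau=(t^{-1}+\|A\bar v\|_2^2)^{-1/2},\qquad \gamma=\E_\nu\|v-\bar v\|_2^2 .
\]
Then $\tau\le1$, $\|\tau A\bar v\|_2\le1$, and $\nu$ is $\tau^2$-mixing.
Fix an estimator $\hat\beta$, and let $R$ be its maximum risk over $V(Ls)$.
By (\ref{eq:mixing}) for each coordinate of $v$, the prior $\beta^*=\tau v$ has Bayes risk at least $\tau^2\gamma/2$.
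Thus
\begin{equation}\label{eq:variance}
\tau^2\gamma\le2R .
\end{equation}
It remains to bound $\tau^2\|\bar v\|_2^2$.

\emph{Step 1: Stein kernels.}
Let $x=\tau A(v-\bar v)+g$.
The conditional expectations given $x$ and given $v$ are adjoint operators on the centered $L^2$ spaces.
Hence (\ref{eq:mixing}) gives $\Var\,\E[f(x)\mid v]\le\Var f(x)/2$.
The Gaussian Poincar\'e inequality gives $\E\,\Var[f(x)\mid v]\le\E\|\nabla f(x)\|_2^2$.
Adding the two, we obtain
\begin{equation}\label{eq:poincare}
\Var f(x)\le2\,\E\|\nabla f(x)\|_2^2 .
\end{equation}
In particular, $\E\|x\|_2^2\le2p$.

We equip tensors with the Hilbert--Schmidt norm and define tensor-valued functions recursively, starting from $\psi_0(x)=x$.
Given $\psi_j$, consider the linear functional $\nabla f\mapsto\E\langle\psi_j(x)-\E\psi_j,f(x)\rangle$, where $f$ is tensor-valued, smooth, and bounded with bounded gradient.
By (\ref{eq:poincare}), its norm with respect to $L^2$ is at most $(2\E\|\psi_j\|^2)^{1/2}$.
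The Riesz representation theorem therefore gives $\psi_{j+1}$ such that
\begin{equation}\label{eq:stein}
\E\langle\psi_j(x),f(x)\rangle=\langle\E\psi_j,\E f(x)\rangle+\E\langle\psi_{j+1}(x),\nabla f(x)\rangle ,
\end{equation}
and by induction $\E\|\psi_j\|^2\le2^{j+1}p$.

\emph{Step 2: a path of priors.}
Let $k=\lceil\log p\rceil\ge2$, and take the path $a(\xi)$ of Lemma \ref{lem:path}.
For independent $v_1,\ldots,v_L\sim\nu$, consider the prior
\[
\beta^*=\tau\sum_{i=1}^La_i(\xi)\,v_i .
\]
It is supported on $V(Ls)$, since $\sum_i|a_i|\le1$.
Let $\alpha(\xi)=\sum_ia_i(\xi)$ and $\omega^2=1-\sum_ia_i(\xi)^2$.
By (\ref{eq:path}), $\dot\alpha=1$, and $\omega^2\ge1/2$ does not depend on $\xi$.
The observation has the law of $Y_\xi+\omega g$, where
\[
Y_\xi=\alpha(\xi)\,\tau A\bar v+\sum_{i=1}^La_i(\xi)\,x_i ,
\]
the $x_i$ are copies of $x$, and $x_1,\ldots,x_L,g$ are independent.

Let $f$ be measurable with values in $[0,1]$, and put $G(u)=\E f(u+\omega g)$.
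Parseval's identity for the Hermite expansion reads $\sum_j\omega^{2j}\|\nabla^jG(u)\|^2/j!=\E f(u+\omega g)^2$.
Hence $\|\nabla^jG\|^2\le2^jj!$ everywhere.
We have
\begin{equation}\label{eq:derivative}
\frac{d}{d\xi}\E G(Y_\xi)=\langle\tau A\bar v,\E\nabla G(Y_\xi)\rangle+\sum_{i=1}^L\dot a_i\,\E\langle x_i,\nabla G(Y_\xi)\rangle .
\end{equation}
Applying (\ref{eq:stein}) $k$ times in the variable $x_i$, and using $\E\psi_0=0$, gives
\[
\E\langle x_i,\nabla G(Y_\xi)\rangle
=\sum_{j=1}^{k-1}a_i^j\,\langle\E\psi_j,\E\nabla^{j+1}G(Y_\xi)\rangle
+a_i^k\,\E\langle\psi_k(x_i),\nabla^{k+1}G(Y_\xi)\rangle .
\]
The inner products in the sum do not depend on $i$, so (\ref{eq:path}) removes them from (\ref{eq:derivative}).
The last term has absolute value at most
\[
L^{-k}\,2^{k+1}\sqrt{p\,(k+1)!}\le2\sqrt p\,\Bigl(\frac{2\sqrt{k+1}}{4k^2}\Bigr)^k\le2\sqrt p\;4^{-k}\le1 .
\]
Hence (\ref{eq:derivative}) is at most $\sqrt2+2\sqrt L$ in absolute value.
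Since $f$ was arbitrary, the laws of the observation at $\xi=0$ and $\xi=\xi_*$ are within total variation distance $\xi_*(\sqrt2+2\sqrt L)\le1/2$.

\emph{Step 3: the two-point argument.}
Under the prior at $\xi$, inequality (\ref{eq:variance}) and $\sum_ia_i^2\le1/2$ give
\[
\E\|\hat\beta-\alpha(\xi)\tau\bar v\|_2^2\le2R+2\tau^2\gamma\sum_ia_i^2\le4R .
\]
The vectors $\alpha(0)\tau\bar v$ and $\alpha(\xi_*)\tau\bar v$ are at distance $\xi_*\tau\|\bar v\|_2$.
Integrating over the common part of the two laws, which has mass at least $1/2$, we obtain $8R\ge\xi_*^2\tau^2\|\bar v\|_2^2/4$.
Thus $\tau^2\|\bar v\|_2^2\le512L^4R$.
We add (\ref{eq:variance}) and take the infimum over $\hat\beta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $v$ from Lemma \ref{lem:dual} and $W$ from Lemma \ref{lem:decomp}.
We apply Lemma \ref{lem:mean} to each conditional law and average over $W$:
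\[
c\,U(s)^2\le\E\|v\|_2^2\le CL^4\bigl(t^{-1}+t^2D\bigr)\RG(Ls).
\]
The choice $t=D^{-1/3}/4$ proves (\ref{eq:gauss}).

For the lower bound in (\ref{eq:sub}), consider $\beta^*=0$ with $\varepsilon=Xv$, and the prior $\beta^*=v$ with $\varepsilon=0$.
Both satisfy Assumption \ref{ast:sub} and produce $y=Xv$.
For any estimator, the sum of the two risks is
\[
\E\|\hat\beta(Xv)\|_2^2+\E\|\hat\beta(Xv)-v\|_2^2\ge\tfrac12\E\|v\|_2^2\ge c\,U(s)^2 .
\]

For the upper bound, let $B>U(2s)$, and choose a seminorm $N$ whose supremum in the definition of $U(2s)$ is at most $B$.
Since $V(2s)$ is closed under multiplication by numbers in $[0,1]$, every $v\in V(2s)$ satisfies $\|v\|_2\le B\max\{1,N(Xv)/\sigma\}$.
Let $\hat\beta$ be the first point of a fixed dense sequence in $V(s)$ at which $N(y-X\beta)$ is within $\sigma$ of its infimum.
Then $v=(\hat\beta-\beta^*)/2$ belongs to $V(2s)$, and $N(Xv)\le N(\varepsilon)+\sigma/2$.
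By (F2), $\E\|\hat\beta-\beta^*\|_2^2\le CB^2$.
\end{proof}

\section{Proofs of Propositions \ref{prop:best} and \ref{prop:compare}}

\begin{proof}[Proof of Proposition \ref{prop:best}]
Let $N$ be the gauge of $\mathcal K/\sigma$ divided by $C_1$, so that $\E N(g)\le1$ by (F1).
If $v\in V(s)$ and $N(Xv)\le\sigma$, then $Xv/C_1\in\mathcal K$.
The response $X(\tilde\beta+v/C_1)$ arises from $\beta^*=\tilde\beta$ with $\varepsilon=Xv/C_1$, and also from $\beta^*=\tilde\beta+v/C_1$ with $\varepsilon=0$.
The estimate is within $B$ of both parameters, so $\|v\|_2\le2C_1B$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:compare}]
For each $N$, the set in the definition of $U_\infty(s)$ is closed under multiplication by numbers in $[0,1]$.
Adding the constraint $\|v\|_2\le r$ therefore replaces the supremum by its minimum with $r$.
This proves part i.

For a unit vector $u$, Jensen's inequality gives $\E N(g)\ge\E N(uu^\top g)=\sqrt{2/\pi}\,N(u)$.
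Hence $\E N(g)\le1$ implies $N\le\sqrt{\pi/2}\,\|\cdot\|_2$, and a multiple of the vector attaining $\phi(s)$ gives the lower bound in part ii.
For the upper bound, let $\Pi_S$ be the projection onto the span of the columns indexed by $S$, and put
\[
N(z)=\max_{|S|\le s}\|\Pi_Sz\|_2\big/\bigl(C\sqrt{s\log p}\bigr).
\]
The net argument in Lemma \ref{lem:dual} gives $\E N(g)\le1$ for large $C$.
For $v\in V(s)$, we have $N(Xv)\ge\sqrt{n\phi(s)}\,\|v\|_2/(C\sqrt{s\log p})$.
\end{proof}

\section{Proof of Theorem \ref{thm:sharp}}

We assume $\tilde\beta=0$ and $\sigma=1$.
The notation of this appendix is independent of that of \ref{app:main}.

The outline after Theorem \ref{thm:sharp} leaves one loophole: a few blocks can hide their shifts completely by using dense nuisance coefficients.
We close it with linear constraints that have many solutions with $2d$ nonzero entries but admit no small modifications.
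These solutions are analogous to the even covers of random hypergraphs in \cite{feige2006}.

Let $K=d^3$ and $P=C_0d^5$, where $C_0=\lceil4096e^4\rceil$.
Let $J$ be the disjoint union of sets $J^+$ and $J^-$ of size $P$, and put $b_j=\pm1$ for $j\in J^\pm$.
We will choose four partitions of $J$, each into $K$ possibly empty classes.
A set $S\subset J$ is \emph{balanced} if $\sum_{j\in\mathcal C\cap S}b_j=0$ for each of the $4K$ classes $\mathcal C$.
For disjoint $Q,T\subset J$, define
\[
\mathrm{ex}(Q\mid T)=\sum_{\mathcal C:\ \mathcal C\cap T=\emptyset,\ \mathcal C\cap Q\ne\emptyset}\bigl(2-|\mathcal C\cap Q|\bigr).
\]

\begin{lemma}\label{lem:hypergraph}
There is a universal $c_0\in(0,1)$ such that, for large $d$ and any integer $1\le q\le18d^{5/4}$, the partitions can be chosen with the following properties.
\begin{itemize}
\item[i.] There is a law on balanced sets of size $2d$ such that independent draws satisfy $\E(2e)^{|S\cap S'|}\le12$.
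\item[ii.] Every $T_0\subset J$ of size $q$ is contained in a set $T$ of size at most $Cq\log d$ such that
\[
\mathrm{ex}(Q\mid T)\ge|Q|/\log K\quad\text{for all }Q\subset J\setminus T\text{ with }|Q|\le c_0d .
\]
\end{itemize}
\end{lemma}
\begin{proof}
In each partition, give the elements of $J$ independent uniform labels from $\{1,\ldots,K\}$, independently across the partitions.

\emph{Property i.}
A configuration consists of sets $S^\pm\subset J^\pm$ of size $d$ and four perfect matchings between them, one for each partition.
It is valid if matched elements have equal labels in the corresponding partition.
In that case $S=S^+\cup S^-$ is balanced.
Let $Z$ be the number of valid configurations, and let $Y$ be the sum of $(2e)^{|S\cap S'|}$ over ordered pairs of valid configurations.

One configuration is valid with probability $K^{-4d}$.
Two are both valid with probability $K^{-8d}\prod_{l=1}^4K^{\chi_l}$.
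Here $\chi_l$ is the number of cycles in the union of their $l$th matchings, and a common edge counts as a cycle.
Hence
\begin{equation}\label{eq:second}
\frac{\E Y}{(\E Z)^2}=\E\Bigl[(2e)^{|S\cap S'|}\prod_{l=1}^4K^{\chi_l}\Bigr],
\end{equation}
where the right side refers to two independent uniform configurations.

Fix $S$ and $S'$, and put $a^\pm=|S^\pm\cap S'|$ and $a=a^++a^-$.
The four numbers $\chi_l$ are then independent, and they vanish if $a=0$.
Let $a\ge1$, and consider one pair of matchings.
Let $i\le a/2$ be the number of edges of the first matching with both ends in $S'$.
A given value $i$ has probability at most
\[
\binom{a^+}i\binom{a^-}i\Big/\binom di\le2^a(i/d)^i .
\]
Every cycle consists of some of these $i$ edges and of the edges of the second matching at their ends in $J^+$.
Reveal the second matching at those $i$ ends one at a time.
At each step, at most one of the remaining partners closes a cycle.
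Thus the conditional expectation of $K^{\chi_l}$ is at most $\prod_{j=0}^{i-1}\{1+K/(d-j)\}\le(2eK/d)^i$.
Since $K\ge d^2$,
\[
\E[K^{\chi_l}\mid S,S']\le2^a\sum_{0\le i\le a/2}\Bigl(\frac{2eKi}{d^2}\Bigr)^i\le4^a\Bigl(\frac{eKa}{d^2}\Bigr)^{a/2}.
\]
Moreover, $|S\cap S'|=a$ has probability at most $\binom{2d}a(d/P)^a\le\{2ed^2/(aP)\}^a$.
Therefore (\ref{eq:second}) is at most
\[
1+\sum_{a=1}^{2d}\Bigl(\frac{1024e^4K^2a}{d^2P}\Bigr)^a\le1+\sum_{a=1}^{2d}\Bigl(\frac a{4d}\Bigr)^a\le1+\frac1d .
\]
Since $Z^2\le Y$, the inequalities of Chebyshev and Markov show that $Z\ge\E Z/2$ and $Y\le3(\E Z)^2$ hold together with probability at least $1/2$.
On this event $Y/Z^2\le12$, and a uniform valid configuration gives property i.

\emph{Property ii.}
Write $\delta=1/\log K$.
Call $Q$ deficient over $T$ if $1\le|Q|\le c_0d$ and $\mathrm{ex}(Q\mid T)<\delta|Q|$.
Fix disjoint $T$ and $Q$ with $|T|\le\sqrt K$ and $1\le|Q|=a\le c_0d$.
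Condition on the labels of $T$, and reveal the $4a$ labels of $Q$ in order.
A label is \emph{old} if its class meets $T$, \emph{repeated} if it is not old and its class has already appeared, and \emph{new} otherwise.
Let $n_1,n_2,n_3$ count these types.
Then $\mathrm{ex}(Q\mid T)=n_3-n_2$, so deficiency implies $n_1+2n_2>(4-\delta)a$.

Given the past, a label is old with probability at most $|T|/K\le(a/K)^{1/2}$, and repeated with probability at most $a/K$.
There are $3^{4a}$ sequences of types.
Hence $Q$ is deficient with probability at most
\[
3^{4a}(a/K)^{(4-\delta)a/2}\le\bigl(81\sqrt e\,a^2/K^2\bigr)^a .
\]
There are at most $(2eP/a)^a$ sets of size $a$.
The product of these two bounds is $(162e^{3/2}C_0a/d)^a$, which is at most $8^{-a}$ if $c_0$ is small enough.

Let $a_*=\lceil q\log(2P)\rceil$, and note that $q+a_*+d\le\sqrt K$ for large $d$.
Starting from $T_0$, keep adding a set that is deficient over the current set, until there is none or at least $a_*$ elements have been added.
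There are at most $e^{a_*}$ choices of $T_0$, and at most $2^a$ sequences of positive sizes with total $a$.
Revealing the labels of the added sets in order, we see that the probability of reaching $a_*$ from any $T_0$ is at most
\[
e^{a_*}\sum_{a\ge a_*}2^a8^{-a}\le2(e/4)^{a_*}<\tfrac12 .
\]
Outside this event, the procedure always stops at a set $T$ as in property ii.
Thus both properties hold with positive probability.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
\emph{Step 1: the design.}
Put
\[
q=18L'd,\qquad k=d^2,\qquad M=\lceil36L'/c_0\rceil,\qquad m=Mk,\qquad \mu=\frac1{16M},
\]
and take the partitions from Lemma \ref{lem:hypergraph}.
The parameter $\theta$ consists of a scalar $\theta_0$ and blocks $\theta_j=(t_j,w_j,u_j)\in\R\times\R^m\times\R^k$ for $j\in J$.
Let $\Phi$ be a $k\times(1+m+k)$ Vandermonde matrix with distinct nodes, so that any $k$ of its columns are linearly independent.
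The responses have the following means:
\[
\begin{array}{lll}
\text{(R1)} & t_j & (j\in J),\\[1pt]
\text{(R2)} & w_j-\mu t_j\mathbf 1\in\R^m & (j\in J),\\[1pt]
\text{(R3)} & H\Phi\theta_j\in\R^k & (j\in J),\\[1pt]
\text{(R4)} & H\sum_{j\in\mathcal C}b_jt_j & (\text{each class }\mathcal C),\\[1pt]
\text{(R5)} & H_0\bigl(\theta_0-\sum_{j\in J}t_j\bigr). &
\end{array}
\]
We will choose $H$ large, and then $H_0$ much larger.
For large $d$, we have $p=1+2P(1+m+k)$ and $n=p+4K\le s^3$.

Let $\lambda_i$ be the norm of the $i$th column of this linear map.
We obtain $X$ by rescaling all columns to norm $\sqrt n$.
The $i$th coordinate of $\beta^*$ is then $\lambda_i/\sqrt n$ times that of $\theta$.
The column of $\theta_0$ has norm $H_0$, the columns of the $t_j$ have norm at most $2H_0$ for large $H_0$, and the other norms do not depend on $H_0$.
The rows (R1)--(R3) form an invertible linear map of the blocks.
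Inverting it estimates all $w_j$ and $u_j$ with a bounded risk that does not depend on $H_0$.
For large $H_0$, it therefore suffices to prove two claims.
\begin{itemize}
\item[(a)] Under Assumption \ref{ast:het}, every estimator of $\theta_0$ has maximum risk at least $cd^2$ over $\Theta(s)$.
\item[(b)] Under Assumption \ref{ast:iid}, some estimator of $(\theta_0,t)$ has risk at most $C(L')^4d(\log d)^3$ for all $\theta$ with $\|\theta\|_0\le L's$.
\end{itemize}

\emph{Step 2: proof of (a).}
Let $\varphi$ be the standard normal density, and let
\[
f(x)=\Bigl(1-\frac1{2M}\Bigr)\varphi(x)+\frac1{2M}\cdot\frac12\varphi(x/2),
\]
which is a mixture of $\mathcal N(0,1)$ and $\mathcal N(0,4)$.
By convexity and $|x|/2\le3x^2/8+1/6$,
\[
\frac{\varphi(x+\mu)}{\varphi(x)}\le e^{\mu|x|}\le1+\frac{e^{|x|/2}}{8M}\le1+\frac{e^{3x^2/8}}{4M},
\qquad\text{while}\qquad
\frac{f(x)}{\varphi(x)}=1-\frac1{2M}+\frac{e^{3x^2/8}}{4M}.
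\]
Hence there is a probability density $f_1$ with
\begin{equation}\label{eq:mixture}
f(x)=(1-1/M)\,\varphi(x+\mu)+f_1(x)/M .
\end{equation}
This device is familiar from lower bounds for contamination models \citep{chen2018}.

We define two priors on $\theta$ and the variances, for now with variances in $\{0,1,4\}$.
All rows outside (R2) have variance one.

Under the first prior, $\theta=0$, and each $j\in J$ receives an independent fair bit $\eta_j$.
If $\eta_j=0$, the rows (R2) of block $j$ have variance one.
If $\eta_j=1$, their variances are drawn independently from $\{1,4\}$ so that each response has density $f$.

Under the second prior, we draw $S$ from Lemma \ref{lem:hypergraph} i and treat the blocks outside $S$ as before.
For $j\in S$, we set $t_j=1$ and $\eta_j=1$, and generate the coordinates of $w_j$ independently.
With probability $1-1/M$, the coordinate is zero and its row has variance one.
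Otherwise, the coordinate minus $\mu$ has density $f_1$ and its row has variance zero.
By (\ref{eq:mixture}), each of these responses again has density $f$.
We choose $u_j$ so that $\Phi\theta_j=0$, and set $\theta_0=2d$.

The rows (R3)--(R5) have mean zero under both priors.
Under the second, every $w_j$ has at most $2k$ nonzero entries except with probability $2de^{-k/3}$, and then $\|\theta\|_0\le1+2d(1+3k)\le s$.
For large $d$, $h$, and $r$, the parameter therefore lies in $\Theta(s)$ with probability at least $0.99$.

Let $y_j$ be the response in row $j$ of (R1).
Given $(\eta_j,y_j)_{j\in J}$, the other responses have the same law under both priors.
The likelihood ratio of $(\eta_j,y_j)_{j\in J}$ is
\[
\Lambda=\E_S\prod_{j\in S}2\eta_je^{y_j-1/2}.
\]
Under the first prior, $\E\Lambda^2=\E(2e)^{|S\cap S'|}\le12$.
By the Cauchy--Schwarz inequality,
\[
\E\min\{1,\Lambda\}\ge\E\frac{\Lambda}{1+\Lambda}\ge\frac{(\E\Lambda)^2}{\E\Lambda(1+\Lambda)}\ge\frac1{13}.
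\]
Thus the two error probabilities of any test between the priors sum to at least $1/13$.

Now divide $\theta$ and the errors by $\sqrt8$, and add independent $\mathcal N(0,1/2)$ noise to every row.
All variances then lie in $[1/2,1]$, and testing is no easier.
The two values of $\theta_0$ are $0$ and $2d/\sqrt8$.
Under one of the priors, any estimator is therefore in error by at least $d/\sqrt8$ with probability at least $1/26$.
Since $1/26>0.01$, claim (a) follows.

\emph{Step 3: the estimator for (b).}
Let $\theta^\circ=(\theta_j^\circ)_{j\in J}$ be a least squares fit to the rows (R3) and (R4) among vectors with at most $L's$ nonzero entries.
Write $\theta_j'=\theta_j-\theta_j^\circ=(t_j',w_j',u_j')$.
These blocks have at most $2L's$ nonzero entries in total.
After we subtract the fit $\theta^\circ$, the rows (R2) of block $j$ become $z_j+\varepsilon^{(j)}$, where $z_j=w_j'-\mu t_j'\mathbf 1$ and $\varepsilon^{(j)}$ is the error vector of these rows.

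Let $T_0$ index the $q$ largest values of $E_j=\|z_j+\varepsilon^{(j)}\|_2^2$, and let $T$ be the set given by Lemma \ref{lem:hypergraph} ii.
Define
\[
\hat t_j=y_j\quad(j\in T),\qquad \hat t_j=t_j^\circ\quad(j\notin T).
\]
The error outside $T$ is $-t'_{J\setminus T}$.
We show that, with probability at least $1-P^{-4}$,
\begin{equation}\label{eq:missed}
\|t'_{J\setminus T}\|_1^2\le C(L')^4d(\log d)^3 .
\end{equation}

\emph{Step 4: proof of (\ref{eq:missed}).}
Call a block \emph{active} if $\theta_j'$ has more than $k$ nonzero entries.
There are fewer than $2L's/k=q$ active blocks.
Except with probability $e^{-cn}$, the errors in (R3) and (R4) have Euclidean norm at most $n$.
The means of these rows at $\theta'$ then have norm at most $2n$.
Since any $k$ columns of $\Phi$ are linearly independent, we can fix $H$ so large that this implies
\begin{equation}\label{eq:hard}
\sum_{\mathcal C}\Bigl|\sum_{j\in\mathcal C}b_jt_j'\Bigr|\le1,
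\qquad
\|\theta_j'\|_2\le\frac1{Pm}\quad\text{for every inactive }j .
\end{equation}
In particular, $\|z_j\|_2\le1$ for inactive $j$.

Let $\omega^2\le1$ be the common variance of the errors.
The vectors $z_j$ are independent of the errors in (R2).
By Bernstein's inequality, the sub-Gaussian tail bound, and a union bound, the following holds for all $j$ except with probability $P^{-5}$:
\[
\bigl|\|\varepsilon^{(j)}\|_2^2-m\omega^2\bigr|\le C\sqrt{m\log d},
\qquad
|z_j^\top\varepsilon^{(j)}|\le C\|z_j\|_2\sqrt{\log d}.
\]
Consequently,
\[
\tfrac12\|z_j\|_2^2-C\sqrt{m\log d}\ \le\ E_j-m\omega^2\ \le\ 2\|z_j\|_2^2+C\sqrt{m\log d}.
\]
The set $T_0$ contains an inactive block.
Comparing with that block, we obtain $\|z_j\|_2^2\le C\sqrt{m\log d}$ for all $j\notin T_0$.
This is the step that uses the common variance.

Let $Q$ be the set of $j\notin T$ for which $w_j'$ has at least $m/2$ nonzero entries, and let $Q'=J\setminus(T\cup Q)$.
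Then $|Q|\le4L's/m\le c_0d$.
For $j\in Q'$, we have $\|z_j\|_2^2\ge m\mu^2(t_j')^2/2$, and so
\[
(t_j')^2\le CM^2\sqrt{(\log d)/m}=CM^{3/2}(\log d)^{1/2}/d .
\]
We use this for the active blocks of $Q'$, and (\ref{eq:hard}) for the others, to obtain
\begin{equation}\label{eq:sparseblocks}
\|t'_{Q'}\|_1^2\le C(L')^{7/2}d(\log d)^{1/2}.
\end{equation}

For the blocks in $Q$, we use expansion in the $\ell_1$ norm, as in \cite{berinde2008}.
Apply Lemma \ref{lem:hypergraph} ii to each level set $\{j\in Q:|t_j'|>x\}$ and integrate over $x>0$.
With the sums taken over the classes that meet $Q$ but not $T$, this gives
\[
\frac{\|t_Q'\|_1}{\log K}
\le\sum_{\mathcal C}\Bigl(2\max_{j\in\mathcal C\cap Q}|t_j'|-\sum_{j\in\mathcal C\cap Q}|t_j'|\Bigr)
\le\sum_{\mathcal C}\Bigl|\sum_{j\in\mathcal C\cap Q}b_jt_j'\Bigr|
\le1+4\|t'_{Q'}\|_1 .
\]
The last inequality uses (\ref{eq:hard}) and the fact that each element lies in four classes.
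Together with (\ref{eq:sparseblocks}), this proves (\ref{eq:missed}).

\emph{Step 5: the risk.}
On $\R^J$, consider the Hilbert norm $\|x\|_*^2=\|x\|_2^2+(\sum_jx_j)^2$.
Let $\epsilon\in\R^J$ be the error vector of (R1), and let $\epsilon_T$ be its restriction to $T$.
The set $T$ is independent of $\epsilon$, so $\E\|\epsilon_T\|_*^2\le Cq\log d$.
Also,
\[
\|\hat t-t\|_*\le\|\epsilon_T\|_*+\sqrt2\,\|t'_{J\setminus T}\|_1 .
\]
Let $\check t$ be the projection of $\hat t$, in the norm $\|\cdot\|_*$, onto the ball of radius $P$ centered at $(y_j)_{j\in J}$.
If $\|\epsilon\|_*\le P$, this ball contains $t$, and the projection does not increase the error.
In all cases, $\|\check t-t\|_*\le P+\|\epsilon\|_*$, and the right side has fourth moment at most $CP^4$.

The event that (\ref{eq:missed}) fails or $\|\epsilon\|_*>P$ has probability at most $2P^{-4}$.
By the Cauchy--Schwarz inequality, it contributes at most $C$ to the risk.
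Therefore,
\[
\E\|\check t-t\|_*^2\le C(L')^4d(\log d)^3 .
\]
Finally, we estimate $\theta_0$ by $\sum_j\check t_j$ plus the response (R5) divided by $H_0$.
This proves (b), and the theorem follows.
\end{proof}

\end{document}
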